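# Inexact Entropic Proximal Point Algorithm up to the Boundary: Kernels for Errors of Any Prescribed Decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the entropic proximal algorithm with subproblems solved to within ε_k in value, a descent test, and proximal parameters bounded away from zero. With the usual kernels it can stall at a non-optimal boundary point, even for summable errors. Given any nonempty open convex set S ⊂ Rⁿ and any rate of decay, however slow, we construct a smooth barrier kernel that prevents this. The values converge to the infimum over the closure of S for every closed proper convex objective whose domain meets S, provided the decreasing rearrangement of the errors decays at the given rate. No boundedness is assumed. In particular, one kernel serves for all p-summable errors, p < ∞. If S ≠ Rⁿ, the descent test cannot be dropped, and if also n ≥ 2, no kernel serves for all vanishing errors. On polytopes, with bounded parameters and polynomially decaying errors, a variant converges at a polynomial rate with a very small exponent.

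**Keywords:** Convex optimization, Bregman distance, Inexact proximal method, Descent test.

## 1. Introduction

Let S be a nonempty open convex subset of Rⁿ. We study the problem

$$(P):\qquad f_*=\inf\{f(x),\ x\in\overline S\},$$

where f belongs to the set Γ₀(Rⁿ) of closed proper convex functions and dom f ∩ S ≠ ∅. By convexity, f_* is also the infimum of f on S.

For S = Rⁿ, Auslender [1] analysed the proximal method [13] in the form

$$x^k\in\varepsilon_k\text{-Argmin}\Big\{f+\frac1{2\lambda_k}\|\cdot-x^{k-1}\|^2\Big\}.$$

Censor and Zenios [4], Eckstein [7], and Chen and Teboulle [5] studied exact steps with the square replaced by

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,$$

so that a suitable kernel h keeps the iterates in S. Kabbadj [9] combined the two methods:

$$x^k\in\varepsilon_k\text{-Argmin}\{f+\lambda_k^{-1}D_h(\cdot,x^{k-1})\},\qquad f(x^k)\le f(x^{k-1}).$$

He showed that ε_k → 0 gives convergence of the values when λ_k is bounded away from zero, the iterates are bounded, and the closure of dom f lies in S. The last assumption makes the constraint in (P) inactive, although handling this constraint is a main reason for using D_h.

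Other inexact methods do reach the boundary; see Kiwiel [10], Eckstein [8], Solodov and Svaiter [15], Yang and Toh [16], and the recent work of Laude [11]. Their criteria tie the value of ∇h at the next proximal centre to an exact or approximate subgradient of f. Near the boundary, accuracy in function value gives no such control. The boundary also carries the spurious stationary points described by Chen, Li and So [6]. For the quadratic kernel, nonsummable errors are treated in [12] by regularizing the problem.

We ask whether an interior proximal method can rely on function-value accuracy alone. For the usual kernels it cannot (Example 3.4). Our main result, Theorem 4.3, is that every S carries a kernel for which it can, for any rate of decay of the errors fixed in advance. Propositions 4.6 and 4.7 show that neither the descent test nor the prescribed rate can be removed. These results determine exactly which symmetric Banach spaces of vanishing errors can be tolerated when n ≥ 2 and S ≠ Rⁿ (Corollary 4.8). We know of no earlier result of this kind.

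Our kernel slows the iterates down at the boundaries of a nested family of polytopes. At each of these boundaries, some iterate nearly minimizes f with its active constraints held fixed. We position the polytopes so that, in its active constraints, one of these iterates is a convex combination of later iterates and of a strictly better point. The descent test makes this impossible. Convex functions built from nested sets were used by Bolte and Pauwels [2] to obtain counterexamples; here they enforce convergence.

We use the following notation:

1. ‖·‖ is the Euclidean norm, ‖·‖_∞ is the maximum norm, and **1** = (1,…,1). Inequalities between vectors are componentwise.
2. h* is the conjugate of h.
3. For a nonnegative sequence ε_k → 0, its k-th largest term is $\varepsilon_k^*$. Thus fewer than k terms exceed $\varepsilon_k^*$.

## 2. Preliminaries

**Definition 2.1.** A *kernel on S* is a closed convex function h of Legendre type with int dom h = S and Im ∇h = Rⁿ. The set of these kernels is denoted by 𝓛(S).

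We use two standard facts about h ∈ 𝓛(S); see [14, Corollary 13.3.1, Theorems 23.8 and 26.5].

- The conjugate h* is finite, differentiable and strictly convex. The map ∇h is a homeomorphism of S onto Rⁿ with inverse ∇h*.
- For x ∈ S and λ > 0, the function f + λ⁻¹D_h(·,x) has a minimizer y ∈ S, and λ⁻¹(∇h(x) − ∇h(y)) ∈ ∂f(y).

**Definition 2.2.** A *modulus* is a nonincreasing sequence ω_k → 0 with 1/k ≤ ω_k ≤ 1. We put

$$E(\omega)=\{(\varepsilon_k):\ \varepsilon_k\ge0,\ \varepsilon_k\to0,\ \varepsilon_k^*=O(\omega_k)\}.$$

The class E(ω) contains all nonnegative sequences that are summable or O(ω_k). Every sequence tending to zero is O(ω_k) for some modulus. For ω_k = 1/(1 + log k), the class contains all nonnegative p-summable sequences, for all p < ∞.

The next lemma gives the positions of the polytopes.

**Lemma 2.3.** *Let m ≥ 1 and B ≥ 2. Put*

$$M=m2^m+1,\qquad N=M^m,\qquad \rho=(24mNB^2)^{-1},\qquad w=\rho^{m+1},$$

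*and define $c^0,\dots,c^{N-1}\in R^m$ by*

$$c_i^s=\rho^i\lfloor s/M^{m-i}\rfloor+ws .$$

*(1). We have $c^0=0$, $c^s+w\mathbf 1\le c^{s+1}$ and $c^{N-1}+w\mathbf 1\le B^{-1}\mathbf 1$.*

*(2). Let $v\in[-B,-1/B]^m$. For 0 ≤ s < N, let $I_s\subset\{1,\dots,m\}$ and $y^s\in R^m$ satisfy $|y_i^s-c_i^s|\le w$ for $i\in I_s$. Then there are an index s and weights θ ≥ w and θ_r ≥ 0 (r > s), with total sum 1, such that*

$$y_i^s=\theta v_i+\sum_{r>s}\theta_r y_i^r\qquad\text{for all } i\in I_s .$$

*Proof.* Part (1) follows from the definition and from 2Nρ ≤ 1/B.

For (2), write s in base M with digits s₁,…,s_m, the most significant first. Call I_s the colour of s. A *d-partner* of s is an index with the same colour, the same first d − 1 digits, and a larger d-th digit.

Fix d, a colour, and the first d − 1 digits. The corresponding indices with no d-partner all have the same d-th digit, so there are at most $M^{m-d}$ of them. Hence at most $m2^mM^{m-1}<N$ indices lack a d-partner for some d. We can therefore fix an index s that has a d-partner r(d) for every d.

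Put I = I_s and restrict all vectors to the coordinates in I. If I is empty, take θ = 1. Otherwise let d ∈ I. The difference

$$\lfloor r(d)/M^{m-i}\rfloor-\lfloor s/M^{m-i}\rfloor$$

is 0 for i < d, is an integer q_d ≥ 1 for i = d, and lies in [0,N] for i > d. The other contributions to $y_i^{r(d)}-y_i^s$ have total size at most $(N+1)w\le2N\rho^{d+1}$. Thus

$$y^{r(d)}-y^s=\rho^dq_d\,(e_d+R_d),\qquad\|R_d\|_\infty\le3N\rho,$$

where e_d is the d-th coordinate vector. For the maximum norm, the matrix R with columns R_d has operator norm at most 3mNρ = 1/(8B²).

The entries of $y^s-v$ lie in [1/(2B), 2B]. Let ν solve $(\mathrm{Id}+R)\nu=y^s-v$. Then ‖ν‖_∞ ≤ 4B and ‖Rν‖_∞ ≤ 1/(2B), so ν ≥ 0. With $\alpha_d=\nu_d/(\rho^dq_d)$ we obtain

$$\Big(1+\sum_{d\in I}\alpha_d\Big)y^s=v+\sum_{d\in I}\alpha_dy^{r(d)} .$$

Finally, $1+\sum\alpha_d\le5mB\rho^{-m}\le1/w$. Dividing by this sum gives the weights. □

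**Definition 2.4.** A *frame* in S is a triple (A,b,B), where A is an m × n matrix with rows of norm one, b ∈ R^m and B ≥ 2. We require the sets

$$C=\{x: Ax\le b-B^{-1}\mathbf 1\},\qquad Q=\{x: Ax\le b+B^{-1}\mathbf 1\}$$

to satisfy:

F₁: C is nonempty and Q is a compact subset of S.

F₂: diam Q ≤ B, and ‖Ax − b‖_∞ ≤ B on Q.

An *exhaustion* is a sequence of frames, indexed by j ≥ 1, such that B_j → ∞, $Q_j\subset C_{j+1}$, and every compact subset of S lies in some C_j.

**Lemma 2.5.** *For every compact X ⊂ S there is an exhaustion with X ⊂ C₁. If S is a product of intervals, all rows can be taken among the vectors ±e_i.*

*Proof.* We may assume X ≠ ∅. Cover X by the interiors of finitely many closed cubes contained in S. Their convex hull is a polytope {Ax ≤ b} ⊂ S with X in its interior. If S is a product of intervals, use a single box. For all large B, the triple (A,b,B) is a frame with X ⊂ C.

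Now let (X_j) be an increasing sequence of compact subsets of S whose interiors cover S. Apply the same argument to Q_j ∪ X_j to obtain the next frame, with $B_{j+1}\ge B_j+1$. □

## 3. The Algorithm with the Usual Kernels

For h ∈ 𝓛(S), put $\Phi_k=f+\lambda_k^{-1}D_h(\cdot,x^{k-1})$. The algorithm of [9] is

$$P(h):\quad\begin{cases}x^0\in S\cap\operatorname{dom}f,\quad\lambda_k\ge\underline\lambda>0,\quad0\le\varepsilon_k\to0,\\ x^k\in S,\quad\Phi_k(x^k)\le\inf_S\Phi_k+\varepsilon_k,\\ f(x^k)\le f(x^{k-1}).\end{cases}$$

The last line is the *descent test*. As observed in [9], it can always be enforced: if the proposed point increases f, then $x^{k-1}$ is itself an ε_k-minimizer and can be kept.

We recall two known results for comparison.

**Theorem 3.1** ([1]). *Let S = Rⁿ and h = ½‖·‖². If f has compact level sets and Σε_k < ∞, then f(x^k) → f_\*, even without the descent test.*

**Theorem 3.2** ([9, Theorem 4.5]). *Let h ∈ 𝓛(S) belong to the class C(S) of Bregman-type functions defined in [9]. If the closure of dom f lies in S and the sequence generated by P(h) is bounded, then f(x^k) → f_\*.*

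Besides the descent test, our convergence proofs use only the following consequences of P(h).

**Lemma 3.3.** *Put $d_k=f(x^{k-1})-f(x^k)+\varepsilon_k$ and $x=x^{k-1}$. For z ∈ S ∩ dom f and 0 < t ≤ 1,*

$$D_h(x^k,x)\le\lambda_kd_k,\tag{1}$$

$$\lambda_k\big(f(x^k)-f(z)-\varepsilon_k\big)\le D_h(z,x),\tag{2}$$

$$f(x)-f(z)\le\frac{d_k}t+\frac{D_h(x+t(z-x),x)}{t\lambda_k}.\tag{3}$$

*Proof.* Compare Φ_k(x^k) with the values of Φ_k at x, at z, and at x + t(z − x). Use D_h ≥ 0 for (2) and (3), and the convexity of f for (3). □

**Example 3.4.** Let S = (0,∞)² and h(x) = φ(x₁) + φ(x₂), where φ is any kernel on (0,∞). Take λ_k = 1 and

$$f(x)=\max\{2x_1-x_2,\,-1\},\qquad\tau_k=(\varphi^*)'(-k),\qquad x^k=(\tau_k,\tau_k).$$

Then f(x^k) = τ_k decreases to 0, whereas f_* = −1 is attained in S.

The function $2z_1-z_2+D_h(z,x^{k-1})$ is a minorant of Φ_k and agrees with it at x^k. Its minimizer is $y^k=(\tau_{k+1},\tau_{k-2})$. Hence

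$$\Phi_k(x^k)-\inf\Phi_k\le D_h(x^k,y^k)\le\langle\nabla h(x^k)-\nabla h(y^k),x^k-y^k\rangle=(\tau_k-\tau_{k+1})+2(\tau_{k-2}-\tau_k).$$

So (x^k) is a bounded sequence generated by P(h) with summable errors, and it is not minimizing. For the entropy φ(t) = t log t − t, the errors are even $O(e^{-k})$.

## 4. Inexact Entropic Proximal Point Algorithm up to the Boundary

For the construction we fix:

(A): a modulus ω and an exhaustion of S.

(B): a strictly convex function h₀ ∈ C^∞(S) with h₀(x)/‖x‖ → ∞ as ‖x‖ → ∞ in S. Examples are ½‖·‖² on any S and the entropy on the orthant.

(C): a convex function χ ∈ C^∞(R) with χ = 0 on (−∞,0], χ(1) = 1 and χ″ bounded.

Consider the j-th frame, omitting the index j when possible. Let N, w and c^s be given by Lemma 2.3. For 0 ≤ s < N put

$$\xi^s(x)=Ax-b-c^s,\qquad\gamma_s(x)=\max_i\xi_i^s(x).$$

By Lemma 2.3(1),

$$C\subset\{\gamma_0\le0\},\qquad\gamma_{s+1}\le\gamma_s-w,\qquad\{\gamma_s\le w\}\subset Q.\tag{4}$$

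We define

$$h=h_0+\sum_{j,s,l}g_{j,s,l},$$

choosing the terms in lexicographic order.

Let $h_{j,s}$ be the sum of h₀ and the terms preceding $g_{j,s,1}$. Choose $L=L_{j,s}\ge1$ bounding $\|\nabla^2h_{j,s}\|$ on Q. Define $t=t_{j,s}$ and $K=K_{j,s}$ by

$$t=\frac w{LB^4},\qquad K=\min\Big\{k:\ \omega_k\le\frac{tw}{8B^2}\Big\}.\tag{5}$$

For l = 1,…,2K put

$$Z_{j,s,l}=\Big\{\gamma_s\le\frac{(l-1)w}{2K}\Big\},\qquad g_{j,s,l}(x)=\mu_{j,s,l}\sum_{i=1}^m\chi\Big(\frac{2K\xi_i^s(x)}w-l+1\Big),$$

where

$$\mu_{j,s,l}=3B^2\max\{\Lambda_j(x):\ x\in Z_{j,s,l}\}.\tag{6}$$

We use two variants:

$$\text{(I): }\ \Lambda_j(x)=1+\max_{u\in C_j}D_h(u,x),\qquad\qquad\text{(II): }\ \Lambda_j(x)=1 .$$

Variant (I) is not circular. By (4), the compact sets $Z_{j,s,l}$ contain C_j and increase in lexicographic order. The term $g_{j,s,l}$ and all later terms vanish on $Z_{j,s,l}$ together with their gradients. Thus (6) involves only terms already chosen.

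Finally, let $h_{j,N}$ be the sum of h₀ and all terms from the first j frames. Choose $L_{j,N}$, $t_{j,N}$ and $K_{j,N}$ by the same rules, and put $T_j=2K_{j,N}$.

**Proposition 4.1.** *In both variants, h is C^∞ on S, equals h₀ on C₁, and tends to +∞ at the boundary of S. Extended by +∞ outside S, it belongs to 𝓛(S).*

*Proof.* The terms are smooth, convex and nonnegative. Those of the frames j, j+1,… vanish on C_j, so the sum is locally finite on S. Hence h is smooth and strictly convex, and h = h₀ on C₁.

Outside Q_j we have γ₀ > w, and therefore $g_{j,0,1}\ge3B_j^2$. Since h₀ has an affine minorant, h tends to +∞ at the boundary. It is thus closed, and differentiable on its open domain, so it is of Legendre type. Since h ≥ h₀, each function h − ⟨p,·⟩ attains its minimum in S. This gives Im ∇h = Rⁿ. □

The central estimate bounds, independently of f, how long the algorithm can stay above a given value.

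**Proposition 4.2.** *Let h be constructed in either variant. Fix j and put B = B_j. Let x⁰,…,x^T be the first iterates of P(h), and suppose that x⁰, u ∈ C_j. We assume:*

*(a). $1/B\le f(x^k)-f(u)\le B$ for 0 ≤ k ≤ T.*

*(b). $1/B\le\lambda_k\le B\Lambda_j(x^{k-1})$ for 1 ≤ k ≤ T.*

*(c). $\varepsilon_k^*\le B\omega_k$ for all k.*

*Then x⁰,…,x^T lie in Q_j, and T < T_j.*

*Proof.* **Step 1: small values of d_k.** By (a) and (c), d_k ≤ 2B for 1 ≤ k ≤ T. Moreover, for any K:

$$\text{among any }2K\text{ indices in }\{1,\dots,T\},\text{ one has }d_k\le2B\omega_K.\tag{7}$$

Indeed, at least K of them have ε_k ≤ Bω_K. The decrements $f(x^{k-1})-f(x^k)$ are nonnegative and sum to at most B. So one of these K indices has decrement at most B/K ≤ Bω_K.

Let L, t and K be related by (5), and put $x=x^{k-1}$. Suppose that z ∈ Q ∩ dom f and

$$d_k\le2B\omega_K,\qquad D_h(x+t(z-x),x)\le\tfrac12Lt^2B^2 .\tag{8}$$

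Then (3) and (b) give

$$f(x)-f(z)\le\frac w{4B}+\frac w{2B}<\frac wB.\tag{9}$$

**Step 2: no layer is skipped.** Let $x^{k-1}\in Z_{j,s,l}$ and $g=g_{j,s,l}$. Both g and ∇g vanish at $x^{k-1}$, and h − g is convex. By (1), (b) and (6),

$$g(x^k)=D_g(x^k,x^{k-1})\le D_h(x^k,x^{k-1})\le2B^2\Lambda_j(x^{k-1})<\mu_{j,s,l}.$$

Since χ ≥ 1 on [1,∞), we conclude, with $K=K_{j,s}$, that

$$\gamma_s(x^{k-1})\le\frac{(l-1)w}{2K}\quad\Longrightarrow\quad\gamma_s(x^k)<\frac{lw}{2K}.\tag{10}$$

**Step 3: selection of iterates.** Suppose that one of x⁰,…,x^T lies outside Q. By (4), for each s < N there is a first index n_s ≤ T with $\gamma_s(x^{n_s})>w$.

Fix s and put $K=K_{j,s}$. For l = 1,…,2K, consider the first k with $\gamma_s(x^k)>(l-1)w/(2K)$. This index is positive because x⁰ ∈ C. By (10), these 2K indices are distinct and smaller than n_s. Apply (7) to their successors. We obtain an index k_s < n_s such that the point $x_s=x^{k_s}$ satisfies

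$$0<\gamma_s(x_s)<w,\qquad d_{k_s+1}\le2B\omega_K.\tag{11}$$

In particular, x_s ∈ Q. By (4), $\gamma_s(x_{s+1})>w$, so $k_s<n_s\le k_{s+1}$. The descent test therefore gives

$$f(x_r)\le f(x_s)\qquad\text{for } r>s.\tag{12}$$

**Step 4: a contradiction.** Apply Lemma 2.3(2) with

$$v=Au-b,\qquad y^s=Ax_s-b,\qquad I_s=\{i:\ \xi_i^s(x_s)\ge-w\}.$$

Its hypotheses follow from u ∈ C, F₂ and (11). With the resulting index s and weights, put

$$z=\theta u+\sum_{r>s}\theta_rx_r\in Q .$$

Then $\xi_i^s(z)=\xi_i^s(x_s)$ for i ∈ I_s. By convexity, (12) and (a),

$$f(x_s)-f(z)\ge\theta\big(f(x_s)-f(u)\big)\ge w/B.\tag{13}$$

Put $t=t_{j,s}$ and consider the segment from x_s to x_s + t(z − x_s). Along it, $\xi_i^s$ is constant for i ∈ I_s. For i ∉ I_s we have $\xi_i^s\le-w+tB\le0$. Hence all the terms $g_{j,s,l}$ are constant on the segment. All later terms vanish there, because γ_s < w. Consequently

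$$D_h(x_s+t(z-x_s),x_s)=D_{h_{j,s}}(x_s+t(z-x_s),x_s)\le\tfrac12L_{j,s}t^2B^2 .$$

Together with (11), this is (8) for k = k_s + 1. Then (9) contradicts (13). So all the iterates lie in Q.

**Step 5: the bound on T.** On Q, the functions h and $h_{j,N}$ have the same values and gradients. Suppose that $T\ge2K_{j,N}$. By (7), some index k satisfies (8) with z = u and the parameters indexed by (j,N). Then (9) gives $f(x^{k-1})-f(u)<w/B<1/B$, contrary to (a). □

**Theorem 4.3.** *Let S be a nonempty open convex set, ω a modulus, h₀ as in (B), and X ⊂ S compact. There is a barrier kernel h ∈ 𝓛(S) ∩ C^∞(S), with h − h₀ convex and h = h₀ on X, that has the following property.*

*For every f ∈ Γ₀(Rⁿ) with dom f ∩ S ≠ ∅, and every sequence generated by P(h) with (ε_k) ∈ E(ω):*

*(1). f(x^k) → f_\*, also when f_\* = −∞.*

*(2). Every cluster point of (x^k) solves (P).*

*(3). If the solution set of (P) is nonempty and bounded, the distance from x^k to it tends to zero.*

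*If S is a product of intervals and h₀ is separable, then h can be chosen separable.*

*Proof.* Take the exhaustion of Lemma 2.5 and construct h in variant (I). Proposition 4.1 gives the stated regularity. If all rows are ±e_i, every added term is separable.

Suppose that (1) fails. There are then u ∈ S ∩ dom f and a > 0 with f(x^k) ≥ f(u) + 2a for all k. After discarding finitely many steps, we may assume ε_k ≤ a. By (2),

$$\lambda_k\le a^{-1}D_h(u,x^{k-1}).$$

Choose j so large that x⁰, u ∈ C_j and

$$B_j\ge\max\Big\{\frac1a,\ \frac1{\underline\lambda},\ f(x^0)-f(u),\ \sup_k\frac{\varepsilon_k^*}{\omega_k}\Big\}.$$

The hypotheses of Proposition 4.2 now hold for every T, which is impossible. This proves (1).

Part (2) follows from lower semicontinuity. In case (3), the level sets of f on $\overline S$ are bounded [14, Corollary 8.7.1]. So (x^k) is bounded, and (2) applies. □

The whole sequence need not converge when there are several solutions. For f = 0, a sequence moving back and forth along a compact segment of S, with steps of order 1/k, has errors O(k⁻²).

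The same kernel also handles a criterion with no error schedule, of the type used for variable metric methods in [3].

**Corollary 4.4.** *Let h and f be as in Theorem 4.3, x⁰ ∈ S ∩ dom f, $\lambda_k\ge\underline\lambda>0$ and 0 < σ ≤ 1. Suppose that each x^k ∈ S achieves the fraction σ of the best decrease:*

$$f(x^{k-1})-\Phi_k(x^k)\ge\sigma\big(f(x^{k-1})-\inf\Phi_k\big).$$

*Then f(x^k) → f_\*.*

*Proof.* The condition implies the descent test and

$$\Phi_k(x^k)-\inf\Phi_k\le(\sigma^{-1}-1)\big(f(x^{k-1})-f(x^k)\big).$$

Either f(x^k) → −∞, or these errors are summable and Theorem 4.3 applies. □

This corollary fails for the entropy. In Example 3.4, put $\tau=e^{1-k}$. Then $f(x^{k-1})=\tau$, $\Phi_k(x^k)=(2-3/e)\tau$ and $\inf\Phi_k\ge(2-e-e^{-2})\tau$. The condition thus holds with σ = 1/20.

On a polytope the number of rows can be kept fixed, and this yields a rate.

**Theorem 4.5.** *Let S = {x : ⟨a_i,x⟩ < β_i, i = 1,…,m} be nonempty and bounded, with ‖a_i‖ = 1, and let 0 < p ≤ 1. There are κ = κ(m,p) > 0 and a C^∞ kernel*

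$$h(x)=\tfrac12\|x\|^2+\sum_{i=1}^m\varphi_i(\langle a_i,x\rangle),\qquad\varphi_i\text{ convex},$$

*with the following property. Let f ∈ Γ₀(Rⁿ) with dom f ∩ S ≠ ∅. If (x^k) is generated by P(h) with sup λ_k < ∞ and $\varepsilon_k^*=O(k^{-p})$, then*

$$f(x^k)-f_*=O(k^{-\kappa}).$$

*Proof.* Let N be as in Lemma 2.3 and put $q=3(m+1)(20/p)^{N+1}$. Use the frames with rows a_i and

$$b_j=\beta-2B_j^{-1}\mathbf 1,\qquad B_{j+1}=B_j^q .$$

For a sufficiently large B₁ ≥ max{24mN, sup χ″}, they form an exhaustion. Construct h in variant (II), with h₀ = ½‖·‖² and $\omega_k=k^{-p}$.

We claim that we may take

$$L_{j,s}=B_j^{3(m+1)(20/p)^s},\qquad0\le s\le N,$$

and that this number bounds the Hessian of $h_{j,s}$ on all of Rⁿ. This is clear for (j,s) = (1,0). Suppose it holds for (j,s), and write $L=L_{j,s}$. Then 1/w ≤ L and B⁶ ≤ L, so

$$\frac{8B^2}{tw}=\frac{8B^6L}{w^2}\le L^5,\qquad2K\le4L^{5/p}.$$

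If s < N, the Hessian of the sum of the 2K new terms has norm at most

$$2K\cdot3B^2m\,(\sup\chi'')\,(2K/w)^2\le64B^4L^{15/p+2}\le L^{18/p}.$$

Since $L+L^{18/p}\le L^{20/p}$, the claim passes to s + 1. It passes to the next frame because $L_{j,N}\le B_{j+1}\le L_{j+1,0}$. We also obtain $T_j\le4L_{j,N}^{5/p}\le B_j^q$.

Let x* solve (P). Put Δ = f(x⁰) − f_* and r = min_i(β_i − ⟨a_i,x⁰⟩). For large j, the point

$$u_j=x^*+\frac3{rB_j}(x^0-x^*)$$

belongs to C_j, and $f(u_j)\le f_*+3\Delta/(rB_j)$.

For large j we also have x⁰ ∈ C_j, and conditions (b), (c) and the upper bound in (a) of Proposition 4.2 hold with u = u_j. The lower bound in (a) must therefore fail by step T_j. Hence, for $B_j^q\le k<B_{j+1}^q=B_j^{q^2}$,

$$f(x^k)-f_*\le\frac{1+3\Delta/r}{B_j}\le\Big(1+\frac{3\Delta}r\Big)k^{-1/q^2}.$$

Take κ = q⁻². □

We now show that two hypotheses of Theorem 4.3 are needed, whatever the kernel. The first is the descent test.

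**Proposition 4.6.** *Let S ≠ Rⁿ and h ∈ 𝓛(S). There are a Lipschitz convex function f with a minimizer in S, and a sequence satisfying all conditions of P(h) except the descent test, such that λ_k = 1, Σε_k < ∞ and inf_k f(x^k) > f_\*.*

*Proof.* Choose ν ≠ 0 such that ⟨ν,·⟩ is bounded above on S, and put ψ(t) = h*(tν). The derivative ψ′(t) = ⟨ν,∇h*(tν)⟩ is strictly increasing and bounded above. Let

$$f=\max\{\langle\nu,\cdot\rangle,\ \psi'(-1)\},\qquad x^k=\nabla h^*(k\nu).$$

Then f(x^k) = ψ′(k) ≥ ψ′(0). The minimum f_* = ψ′(−1) is smaller and is attained at ∇h*(−ν).

For z ∈ S,

$$\Phi_k(z)\ge h(z)-(k-2)\langle\nu,z\rangle+\psi(k-1)\ge\psi(k-1)-\psi(k-2).$$

Also $\Phi_k(x^k)=2\psi'(k)-\psi(k)+\psi(k-1)$. Therefore

$$\Phi_k(x^k)-\inf\Phi_k\le2\big(\psi'(k)-\psi'(k-2)\big),$$

and the right side is summable. □

The second is that the modulus is fixed before the kernel.

**Proposition 4.7.** *Let n ≥ 2, S ≠ Rⁿ and h ∈ 𝓛(S). There are a Lipschitz convex function f with a unique minimizer, which lies in S, and a sequence generated by P(h), with λ_k = 1 and ε_k → 0, that converges to a boundary point of S.*

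*Proof.* Translate so that 0 is a boundary point of S, and choose linearly independent x⁰, u ∈ S. Take R so large that the closed ball U with centre u and radius 1/R lies in S, and

$$R\|x^0-\tau u\|\ge1+\tau\qquad\text{for all }\tau\ge0 .$$

Define

$$f(x)=\min_{0\le\tau\le1}\{R\|x-\tau u\|-\tau\}.$$

This function is convex and R-Lipschitz, and u is its only minimizer. For 0 < α ≤ 1, the set {f ≤ −α} lies in $\bigcup_{\alpha\le\tau\le1}\tau U$, a compact subset of S. Moreover, f(0) = 0 and f(sx⁰) ≥ s for s > 0. By convexity, s ↦ f(sx⁰) is increasing on [0,1].

Subdivide each interval $[2^{-l-1},2^{-l}]$, l ≥ 0, finely enough. This gives s_k ↓ 0, with s₀ = 1, such that the points $x^k=s_kx^0$ satisfy $D_h(x^k,x^{k-1})\to0$. They pass the descent test.

Let y^k minimize Φ_k. Then $\|\nabla h(y^k)-\nabla h(x^{k-1})\|\le R$, while $\|\nabla h(x^{k-1})\|\to\infty$. So y^k eventually stays outside each compact subset of S, and lim inf f(y^k) ≥ 0. Since

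$$0\le\varepsilon_k:=\Phi_k(x^k)-\Phi_k(y^k)\le f(x^k)+D_h(x^k,x^{k-1})-f(y^k),$$

we obtain ε_k → 0. □

Let c₀ be the space of sequences tending to zero. A nonzero Banach space E ⊂ c₀ is *symmetric* if, whenever ε ∈ E and η ∈ c₀ satisfy $|\eta|_k^*\le|\varepsilon|_k^*$ for all k, we have η ∈ E and ‖η‖_E ≤ ‖ε‖_E. We say that h *tolerates* E if f(x^k) → f_* for every problem (P) and every sequence generated by P(h) with errors in E.

**Corollary 4.8.** *Let n ≥ 2, S ≠ Rⁿ, and let E ⊂ c₀ be a symmetric Banach space. Some kernel in 𝓛(S) tolerates E if and only if E ≠ c₀. If the descent test is removed, no kernel tolerates E.*

*Proof.* Let π_k be the norm of a sequence consisting of k ones and otherwise zeros. It is nondecreasing in k.

If (π_k) is bounded, the truncations of any element of c₀ form a Cauchy sequence in E, so E = c₀. Thus E ≠ c₀ implies π_k → ∞. Since $\varepsilon_k^*\le\|\varepsilon\|_E/\pi_k$, the nonnegative elements of E then lie in a single class E(ω), and Theorem 4.3 applies.

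Proposition 4.7 excludes E = c₀. Finally, E contains all summable sequences by completeness, so Proposition 4.6 gives the last assertion. □

## 5. Conclusion

With a suitable kernel, the convergence of values in Theorem 3.2 holds up to the boundary and without a boundedness assumption.

- On every nonempty open convex set, one kernel tolerates all errors of a prescribed decay, in any order. It also works when each step achieves only a fixed fraction of the best decrease.
- For n ≥ 2 and S ≠ Rⁿ, the only symmetric Banach space of vanishing errors that no kernel tolerates is c₀. Without the descent test, no kernel tolerates even all summable errors.

Our kernels are infinite on the boundary, so they lie outside the class C(S) of [9]. Their coefficients grow very fast, and the exponent in Theorem 4.5 is far too small for computation. We have not determined the best possible exponent.

## References

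[1] A. Auslender, *Numerical methods for nondifferentiable convex optimization*, Mathematical Programming Studies, 30(1987), 102-126.

[2] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Mathematical Programming, 195(2022), 553-603.

[3] S. Bonettini, I. Loris, F. Porta and M. Prato, *Variable metric inexact line-search-based methods for nonsmooth optimization*, SIAM Journal on Optimization, 26(2016), 891-921.

[4] Y. Censor and S. A. Zenios, *Proximal minimization algorithm with D-functions*, Journal of Optimization Theory and Applications, 73(1992), 451-464.

[5] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM Journal on Optimization, 3(1993), 538-543.

[6] H. Chen, J. Li and A. M.-C. So, *Spurious stationarity and hardness results for Bregman proximal-type algorithms*, arXiv:2404.08073.

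[7] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Mathematics of Operations Research, 18(1993), 202-226.

[8] J. Eckstein, *Approximate iterations in Bregman-function-based proximal algorithms*, Mathematical Programming, 83(1998), 113-123.

[9] S. Kabbadj, *Inexact version of the entropic proximal point algorithm*, JS Publication.

[10] K. C. Kiwiel, *Proximal minimization methods with generalized Bregman functions*, SIAM Journal on Control and Optimization, 35(1997), 1142-1168.

[11] E. Laude, *All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization*, arXiv:2602.15710.

[12] B. K. Le, B. S. Mordukhovich and M. A. Théra, *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536.

[13] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, 14(1976), 877-898.

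[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, (1970).

[15] M. V. Solodov and B. F. Svaiter, *An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions*, Mathematics of Operations Research, 25(2000), 214-230.

[16] L. Yang and K.-C. Toh, *Bregman proximal point algorithm revisited: A new inexact version and its inertial variant*, arXiv:2105.10370.
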